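# A two-sided formula for the covering numbers of zonal kernel Hilbert spaces on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a zonal Mercer kernel on $S^q$, $q\ge2$, we bound the logarithm of the uniform covering number of the kernel ball from above and below by one explicit expression in the eigenvalues, up to a factor $1\pm\delta$ in one parameter and an additive remainder. The remainder is of the order of an effective dimension $m$ for monotone eigenvalues and of order $m\ln (2m)$ for arbitrary ones, plus an iterated logarithm in the upper bound. For coefficients asymptotic to $al^{-\alpha}$, this gives upper and lower constants whose ratio tends to one as $\alpha\to1$ and as $\alpha\to\infty$. For exponential decay, and for logarithmic tails (with monotonicity when the exponent is at least one), it gives exact asymptotics.

## 1. Introduction

Sample error bounds for kernel methods depend on the number of small uniform balls needed to cover a ball of a reproducing kernel Hilbert space; see Cucker and Smale [2] and Zhou [3]. We study this number on the unit sphere $S^q\subset\mathbb R^{q+1}$, $q\ge2$.

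Let $H_l$ be the space of spherical harmonics of degree $l$. Its dimension $d_l$ satisfies $d_l/l^{q-1}\to2/(q-1)!$. Let $P_l$ be the corresponding Legendre polynomial, with $P_l(1)=1$, and let $\omega_q$ be the volume of $S^q$. A zonal Mercer kernel with eigenvalues $\lambda_l\ge0$ has the form
$$K(x,y)=\sum_{l\ge0}\mu_ld_lP_l(x\cdot y),\qquad \mu_l=\lambda_l/\omega_q,\qquad \sum_l\mu_ld_l<\infty .$$
Write $\mathcal H_K$ for its Hilbert space and $B_K$ for the unit ball. In $L^2$ of the normalized surface measure, $B_K$ is an ellipsoid with semi-axes $\sqrt{\mu_l}$ of multiplicity $d_l$.

Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ in $C(S^q)$, with arbitrary centres, that cover $B_K$. The ball of radius $R$ then has covering number $\mathcal N(\eta/R)$ at accuracy $\eta$. Let $\mathcal M(\varepsilon)$ be the largest size of a subset of $B_K$ whose mutual uniform distances exceed $\varepsilon$. Thus $\mathcal M(2\varepsilon)\le\mathcal N(\varepsilon)$.

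Sheng, Wang and Chen [1] proved $\ln\mathcal N(\varepsilon)=O(\varepsilon^{-q}\ln\frac1\varepsilon)$ when $\lambda_ld_l\asymp(1+l)^{-\alpha}$ with $\alpha\ge q$, and $O(\varepsilon^{-q-1})$ for exponential decay. Their lower bounds do not match these. For power decay $\mathcal H_K$ is a Sobolev space, and the correct order $\varepsilon^{-2q/(q+\alpha-1)}$ follows from the classical theory [4]; see [5] for multiplier classes on spheres. Jordão and Gonzalez [6, 7] found the order for geometric decay, gave explicit but unequal asymptotic constants, and asked when a limit exists. Takhanov [8] gave spectral bounds for general kernels.

Sharp constants are available for the entropy of ellipsoids in Hilbert and sequence norms [9, 10], but those results do not reach the norm of $C(S^q)$. For logarithmic smoothness, the closest work is that of Lifshits [11] on tree summation and Volterra operators. Completing results of Lacey and Linde, it determines the order of the entropy in three regimes, without the constants.

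Our aim is a formula that keeps the constants and needs no prescribed rate of decay. Fix $\varepsilon>0$ and put
$$T(n)=\sum_{l>n}\mu_ld_l,\qquad \nu=\min\{n\ge1:\ T(n)\le\varepsilon^2n^q\},\qquad m=\nu^q .$$
Define
$$V=\frac12\sum_{l\ge0}d_l\ln_+\frac{\mu_l}{\varepsilon^2},\qquad 
W(s)=\max\Big\{q\sum_{i=1}^k\ln\frac{n_i}{\nu}:\ \sum_{i=1}^k\frac{4\varepsilon^2}{T(n_i)}\le s\Big\}. \tag{1}$$
The maximum is over all $k\ge0$ and all integers $n_1,\dots,n_k\ge\nu$, with repetitions allowed. An admissible list has $k\le sm/4$. The term $V$ is the usual volume term of [8, 9]. The term $W$ counts the possible positions of narrow peaks of height $2\varepsilon$: a peak of width $1/n$ uses about $4\varepsilon^2/T(n)$ of the squared norm.

The remainder depends on the condition
$$\lambda_{l+2}\le\lambda_l\quad\text{for all }l>\nu, \tag{M}$$
which holds in particular for nonincreasing eigenvalues. Set
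$$\Delta=m\ \text{ if (M) holds},\qquad \Delta=m\ln(2m)\ \text{ otherwise}.$$
We prove that for every zonal kernel, every $\varepsilon>0$ and every $0<\delta<1$,
$$V+W(1-\delta)-C\Delta\ \le\ \ln\mathcal N(\varepsilon)\ \le\ V+W(1+\delta)+C\Delta+\ln\ln\ell . \tag{2}$$
Here $C=C(q,\delta)$, and $\ell$ is the least integer $n\ge3$ with $T(n)\le c_\delta\varepsilon^2$, for a constant $c_\delta>0$. For the packing number $\mathcal M(2\varepsilon)$, (2) holds without the last term.

Formula (2) yields exact asymptotics for exponential decay and for logarithmic tails, the latter under (M) when the exponent is at least one. For a fixed power $\alpha$ the remainder has the order of the main term. In that case we identify the constant only in the limits $\alpha\to1$ and $\alpha\to\infty$.

Section 2 proves the lower bound by a packing with peaks, in the tradition of Kolmogorov and Tikhomirov [12] and Schütt [13]. Section 3 proves the upper bound and the corollaries. There the recording of a few essential locations for each function is related to Lifshits's essential subtrees [11]. The Gaussian shift argument is that of Kuelbs and Li [14], and random covering goes back to Rogers [15]. The sharp constant comes from requiring a function to agree with a Gaussian field, scale by scale, only near its own peaks.

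Throughout, $C$ and $c$ denote positive constants depending only on $q$ and $\delta$, and $a\sim b$ means $a/b\to1$. Caps are geodesic balls. Separation refers to $\operatorname{dist}(x,y)=\arccos|x\cdot y|$, which identifies antipodes. We write $G\preceq G'$ if $G'-G$ is positive semidefinite. We use two facts from [16]:

- $G\preceq G'$ implies $B_G\subset B_{G'}$.
- If $G=\sum G_j$, then $B_G$ is the image of the unit ball of $\bigoplus\mathcal H_{G_j}$ under summation.

## 2. The lower bound estimates

**Theorem 2.1.** *Let $0<\delta<1$. There is $C=C(q,\delta)$ such that, for every zonal Mercer kernel on $S^q$ and every $\varepsilon>0$,*
$$\ln\mathcal N(\varepsilon)\ge\ln\mathcal M(2\varepsilon)\ge V+W(1-\delta)-C\Delta. \tag{3}$$

Since $W$ is nondecreasing, we may assume in all proofs that $\delta\le1/100$, and lose a fixed multiple of $\delta$ in the argument of $W$. We begin with two known estimates.

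**Lemma 2.1** (see [17, Theorem 7.32.2] and [18, Section 2.6]).

(a) *For $l\ge1$ and $0<\vartheta\le\pi/2$, we have $|P_l(\cos\vartheta)|\le C_q(l\vartheta)^{-1/2}$.*

(b) *If $\phi\in C^\infty[0,\infty)$ has compact support and is constant near $0$, then*
$$\Big|\sum_l\phi(l/L)d_lP_l(\cos\vartheta)\Big|\le C_{q,\phi}L^q(1+L\vartheta)^{-q-1},\qquad L\ge1,\quad 0\le\vartheta\le\pi .$$

The next lemma splits $K$ into localized pieces. It is the only step in the proof of (2) where (M) matters.

**Lemma 2.2.** *There exist an integer $A=A(q,\delta)\ge3$, a number $\Lambda\ge A$ with $m\ln\Lambda\le C\Delta$, a decreasing function $\psi>0$, numbers $b_L\ge0$, and zonal kernels $G_L\succeq0$ $(L>\nu)$ with the following properties.*

(i) *$G_L(x,x)=1$, the kernel $G_L$ involves only degrees in $(\nu,L]$, and*
$$K=\sum_{l\le\nu}\mu_ld_lP_l+\sum_{L>\nu}b_LG_L.$$
*The tails $\tau(n)=\sum_{L>n}b_L$ satisfy*
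$$T(n)\le\tau(n),\qquad \tau(An)\le(1+\delta)T(n)\qquad(n\ge\nu). \tag{4}$$

(ii) *For $L>A\nu$ there are zonal kernels $0\preceq G_L^-\preceq G_L\preceq G_L^+$ with*
$$|G_L^\pm(x,x)-1|\le\delta,\qquad |G_L^\pm(x,y)|\le\psi(L\operatorname{dist}(x,y)).$$

(iii) *If $n>0$, $F$ is $\Lambda/n$-separated, $|F|\le k_0:=\lceil3m/\delta^2\rceil$ and $x\in F$, then*
$$\sum_{y\in F\setminus\{x\}}\psi(n\operatorname{dist}(x,y))\le\delta .$$

*Proof.* If (M) fails, take $b_L=\mu_Ld_L$, $G_L=G_L^\pm=P_L$, $A=3$, $\psi(u)=C_qu^{-1/2}$ and $\Lambda=\max\{3,(C_qk_0/\delta)^2\}$. Everything follows from Lemma 2.1(a) and the parity of $P_L$.

Suppose (M) holds. Let $E_L$ be the set of $l\in(\nu,L]$ with the parity of $L$, and put
$$D_L=\sum_{l\in E_L}d_l,\qquad G_L=\frac1{D_L}\sum_{l\in E_L}d_lP_l,\qquad b_L=(\mu_L-\mu_{L+2})D_L .$$
Telescoping gives the expansion of $K$, and also
$$\tau(N)=T(N)+\sum_{\nu<l\le N}d_l\mu_{l^*},$$
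where $l^*\in\{N+1,N+2\}$ has the parity of $l$. Take $N=An$ with $A$ large. Within each parity class, $\sum_{l\le n}d_l\le\delta\sum_{n<l\le N}d_l$. Since $\mu_{l^*}\le\mu_l$, the last sum in the display is at most $(1+\delta)(T(n)-T(N))$. This proves (4).

Choose smooth functions $\phi^\pm$ with values in $[0,1]$ as follows. The function $\phi^+$ equals $1$ on $[0,1]$ and vanishes beyond $1+\zeta$. The function $\phi^-$ equals $1$ on $[2\zeta,1-\zeta]$ and vanishes outside $[\zeta,1]$. Put
$$G_L^\pm=\frac1{D_L}\sum_{l\equiv L\ (\mathrm{mod}\ 2)}\phi^\pm(l/L)d_lP_l .$$
Take $\zeta$ small and then $A\ge1/\zeta$ large, depending only on $q$ and $\delta$. The order relations follow by comparing coefficients, and the diagonal bounds follow from the asymptotics of $d_l$.

A sum over one parity class is the even or odd part of the full sum, and $D_L\ge cL^q$. So Lemma 2.1(b) gives (ii) with $\psi(u)=Cu^{-q-1}$.

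Finally, a $\Lambda/n$-separated set has at most $C2^{jq}$ points within $2^{j+1}\Lambda/n$ of $x$. The sum in (iii) is therefore at most $C\Lambda^{-q-1}$, and $\Lambda$ can be chosen depending only on $q$ and $\delta$. ∎

*Proof of Theorem 2.1.* Let $n_1,\dots,n_k$ attain $W(1-12\delta)$, so that $k\le m/4$. Put $r=c_q/\nu$, where $c_q\le1/2$ is small enough that $S^q$ contains $m$ points $z_i$ that are $3r$-separated. Discard all $n_i\le\Lambda/r$. This lowers $q\sum\ln(n_i/\nu)$ by at most $C\Delta$, and the remaining $n_i$ exceed $A\nu$.

In the cap of radius $r$ about $z_i$, choose a maximal $\Lambda/n_i$-separated set $F_i$. Then $|F_i|\ge c(rn_i/\Lambda)^q$, so
$$\sum_i\ln|F_i|\ge W(1-12\delta)-C\Delta. \tag{5}$$
For $x\in F_i$ define
$$u_{i,x}=\frac1{\tau(n_i)}\sum_{L>n_i}b_LG_L^-(x,\cdot).$$
This function has no harmonics of degree at most $\nu$, and
$$u_{i,x}(x)\ge1-\delta,\qquad |u_{i,x}(y)|\le\psi(n_i\operatorname{dist}(x,y)). \tag{6}$$
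For $\xi=(x_i)\in\prod F_i$, put $g_\xi=h\sum_iu_{i,x_i}$, where $h=2\varepsilon/(1-5\delta)$.

Points in different caps are $r$-separated. Apply Lemma 2.2(iii) with $n=\Lambda/r$. It shows that the matrix $(G_L^-(x_i,x_j))$, indexed by those $i,j$ with $n_i,n_j<L$, has absolute row sums at most $1+\delta$. Hence
$$\|g_\xi\|_K^2\le(1+\delta)h^2\sum_Lb_L\sum_{i:\,n_i<L}\frac1{\tau(n_i)^2}
=(1+\delta)\sum_i\frac{h^2}{\tau(n_i)}\le\frac{(1+\delta)(1-12\delta)}{(1-5\delta)^2}\le1-\delta .$$

Suppose $\xi$ and $\xi'$ differ in the $i$-th entry. Use (6) and Lemma 2.2(iii), with $n=\Lambda/r$ for the other caps and $n=n_i$ for the pair $\{x_i,x_i'\}$. This gives
$$g_\xi(x_i)\ge(1-2\delta)h,\qquad g_{\xi'}(x_i)\le2\delta h .$$
Thus $\|g_\xi-g_{\xi'}\|_\infty>2\varepsilon$.

Now intersect $\sqrt\delta B_K$ with the sum of those $H_l$ for which $l\le\nu$ and $\mu_l>\varepsilon^2$. Let $\mathcal P$ be a maximal subset of this ellipsoid with mutual $L^2$ distances greater than $2\varepsilon$. The degrees $l>\nu$ contribute at most $T(\nu)/(2\varepsilon^2)\le m/2$ to $V$, so comparison of volumes gives $\ln|\mathcal P|\ge V-Cm$.

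By orthogonality, the functions $p+g_\xi$ with $p\in\mathcal P$ lie in $B_K$. Two of them with different $p$ are more than $2\varepsilon$ apart in $L^2$, hence uniformly. Two with the same $p$ and different $\xi$ were treated above. Together with (5), this proves (3). ∎

## 3. The upper bound estimates

**Theorem 3.1.** *Let $0<\delta<1$. There are $C=C(q,\delta)$ and $c_\delta>0$ such that, for every zonal Mercer kernel on $S^q$ and every $\varepsilon>0$,*
$$\ln\mathcal M(2\varepsilon)\le V+W(1+\delta)+C\Delta, \tag{7}$$
$$\ln\mathcal N(\varepsilon)\le V+W(1+\delta)+C\Delta+\ln\ln\ell, \tag{8}$$
*where $\ell=\min\{n\ge3:\ T(n)\le c_\delta\varepsilon^2\}$.*

Remark 3.1 below shows that the last term of (8) cannot be removed. The proof needs two lemmas. The first is a Gaussian estimate.

**Lemma 3.1.** *There is $u_0=u_0(q)\ge1$ with the following property. Let $X$ be a standard Gaussian vector in a finite-dimensional Hilbert space $\mathbb H$. Let $S_j:\mathbb H\to C(S^q)$ be finitely many linear maps such that $S_jX$ has a zonal covariance of degree at most $r_j$, where $r_j\ge1$, and variance at most $v_j$. Let $\Omega_j$ be covered by $k_j$ caps of radius $1/r_j$. If $z,\rho>0$, $z\rho^2\ge u_0\max v_j$ and $\|f\|\le1$, then*
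$$\mathbb P\big\{|S_j(f-z^{-1/2}X)|\le\rho\text{ on }\Omega_j\text{ for all }j\big\}\ge\exp\Big(-\frac z2-\sum_jk_je^{-z\rho^2/(4v_j)}\Big). \tag{9}$$
*In particular, let $G\succeq0$ be zonal of degree at most $n$, where $n\ge1$, with $G(x,x)\le v$. If $z\rho^2\ge u_0v$, then $B_G$ contains a uniform $2\rho$-net $\mathcal F$ with*
$$\ln|\mathcal F|\le z/2+C_qn^qe^{-z\rho^2/(4v)}. \tag{10}$$

*Proof.* As a function of the angle $\vartheta$ between $x$ and $y$, the covariance of $Z=S_jX$ is an even trigonometric polynomial of degree at most $r_j$, bounded by $v_j$. Bernstein's inequality gives $\mathbb E(Z(x)-Z(y))^2\le v_jr_j^2\vartheta^2$.

On a cap $D$ of radius $1/r_j$, Dudley's bound therefore gives $\mathbb E\sup_D|Z|\le C_q\sqrt{v_j}$. By Gaussian concentration (see [19] for both results), for $u\ge\sqrt{u_0}$ with $u_0$ large,
$$\mathbb P\{\sup_D|Z|\le u\sqrt{v_j}\}\ge1-e^{-(u-C_q)^2/2}\ge\exp(-e^{-u^2/4}).$$

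Let $Q$ be the set of $w\in\mathbb H$ such that $|S_jw|\le\rho\sqrt z$ on each cap covering $\Omega_j$, for all $j$. Royen's Gaussian correlation inequality [20] states that the centred Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence
$$\mathbb P(X\in Q)\ge\exp\Big(-\sum_jk_je^{-z\rho^2/(4v_j)}\Big).$$
By the symmetry of $Q$,
$$\mathbb P(X\in\sqrt zf+Q)=e^{-z\|f\|^2/2}\,\mathbb E\big[1_Q(X)\cosh(\sqrt z\langle f,X\rangle)\big]\ge e^{-z/2}\,\mathbb P(X\in Q).$$
This proves (9).

For (10), take $\mathbb H=\mathcal H_G$, the inclusion map and $\Omega=S^q$. Let $\mathcal F$ be a maximal subset of $B_G$ with mutual distances greater than $2\rho$. The events in (9) for different $f\in\mathcal F$ are disjoint, which gives the bound. ∎

We now fix the scales, using the decomposition of Lemma 2.2. Put
$$\rho=\delta\varepsilon,\qquad\theta=\delta^3/40,\qquad t_j=2m\varepsilon^2(1-\theta)^j ,$$
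and let $J$ be the first index with $t_J\le\rho^2$. Let $n_j$ be the least integer $n\ge A\nu$ with $\tau(n)\le t_j$. By (4), $n_0=A\nu$. For $1\le j\le J$ set
$$p_j=\max(n_{j-1},n_j-1),\qquad I_j=(n_{j-1},p_j].$$
Then $n_{j-1}\le p_j\le n_j\le2p_j$ and $\tau(p_j)\le t_{j-1}$. By the minimality of $n_j$,
$$I_j\ne\emptyset\quad\Longrightarrow\quad\tau(p_j)>t_j\ \text{ and }\ \sum_{L\in I_j}b_L\le\theta t_{j-1}. \tag{11}$$

Let $\mathbb H=\bigoplus_{n_0<L\le n_J}\mathcal H_{b_LG_L}$, omitting the terms with $b_L=0$. For $f=(f_L)\in\mathbb H$ write $f_I=\sum_{L\in I}f_L$. The symbols $f_{\le n}$ and $f_{>n}$ have the corresponding meaning, and $\bar f$ is the sum of all components.

**Lemma 3.2.** *Let $f\in\mathbb H$, $\|f\|\le1$ and $a\ge\rho$. Suppose that points $x_i$ and integers $r_i\ge n_0$ satisfy $|f_{>r_i}(x_i)|>a$ and $\operatorname{dist}(x_i,x_j)\ge\Lambda/\max(r_i,r_j)$ for $i\ne j$. Then*
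$$\sum_i\frac{a^2}{\tau(r_i)}\le1+2\delta .$$

*Proof.* Assume first that there are at most $k_0$ points. For fixed $L$, those with $r_i<L$ are $\Lambda/L$-separated. By Lemma 2.2, their Gram matrix for $G_L^+$ has norm at most $1+2\delta$, and hence so does their Gram matrix for $G_L$. Therefore
$$\sum_{i:\,r_i<L}f_L(x_i)^2\le(1+2\delta)b_L\|f_L\|^2 .$$
By the Cauchy–Schwarz inequality, $f_{>r_i}(x_i)^2/\tau(r_i)\le\sum_{L>r_i}f_L(x_i)^2/b_L$. Summing over $i$ proves the claim in this case.

Each term $a^2/\tau(r_i)$ is at least $\rho^2/t_0=\delta^2/(2m)$. A subfamily of exactly $k_0$ points would thus give $3/2\le1+2\delta$, which is false. So there are always fewer than $k_0$ points. ∎

*Proof of Theorem 3.1.* Define $\widetilde W$ as in (1), with $\tau$ and $n_0$ in place of $T$ and $\nu$. Concatenating lists shows that $\widetilde W$ is superadditive. A list admissible for $\widetilde W(s)$ has at most $sm/2$ entries. Replacing each entry $n$ by $\lfloor n/A\rfloor$ and using (4), we get
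$$\widetilde W(s)\le W((1+\delta)s)+qsm. \tag{12}$$
Put $h=2\varepsilon-16\rho$ and $s_0=(1+2\delta)/(1-8\delta)^2$. In Steps 1–3, $f$ and $f'$ lie in the unit ball of $\mathbb H$.

*Step 1: recording the peaks higher than $h$.* Run through $j=J,J-1,\dots,1$. At stage $j$, keep selecting points $x$ with $|f_{>p_j}(x)|>h$ at distance at least $\Lambda/p_j$ from all points selected so far, including those of earlier stages, until none is left. Let $k_j$ be the number selected at stage $j$. Lemma 3.2 gives
$$\sum_{j:\,k_j>0}k_j\frac{4\varepsilon^2}{\tau(p_j)}\le s_0,\qquad\sum_{i\ge j}k_i\le\frac{2t_{j-1}}{\varepsilon^2}=4m(1-\theta)^{j-1}. \tag{13}$$

Fix, independently of $f$, a $1/p_j$-net of $S^q$ with at most $Cp_j^q$ points. Move each point of stage $j$ to a nearest net point. Since $\Lambda\ge3$, this produces a set $Y_j$ of $k_j$ points. Call $(Y_1,\dots,Y_J)$ the *record* of $f$. The sets
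$$\Gamma_j=\Big\{x:\ \operatorname{dist}\Big(x,\bigcup_{i\ge j}Y_i\Big)\le\frac{\Lambda+1}{p_j}\Big\}$$
depend only on the record, and by construction
$$|f_{>p_j}|\le h\quad\text{outside }\Gamma_j. \tag{14}$$

By (13), there are at most $\prod_j(1+4m(1-\theta)^{j-1})\le e^{4m/\theta}$ sequences $(k_j)$. For each of them, the logarithm of the number of records is at most
$$\sum_jk_j\ln\frac{Cp_j^q}{k_j}\le q\sum_jk_j\ln\frac{p_j}{n_0}+\sum_jk_j\ln\frac{Cm}{k_j}\le\widetilde W(s_0)+Cm .$$
The last inequality uses (13) and $k\ln(Cm/k)\le2\sqrt{Cmk}$. So there are at most $\exp(\widetilde W(s_0)+Cm)$ records.

*Step 2: matching a Gaussian field.* Put
$$\Omega_j(f)=\Gamma_j\cup\{x:\ |f_{>p_j}(x)|>\rho\}.$$
By Lemma 3.2, a maximal $\Lambda/p_j$-separated subset of the second set has at most $2t_{j-1}/\rho^2$ points. With (13), this shows that $\Omega_j(f)$ is covered by at most $C\Lambda^qm(1-\theta)^{j-1}$ caps of radius $1/n_j$.

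Let $\mathcal J$ be the set of $j$ with $I_j\ne\emptyset$ and $\theta t_{j-1}>\rho^2$. Say that $f$ *matches* $w\in\mathbb H$ if
$$|(f-w)_{\le n_j}|\le\rho\ \text{ on }\Omega_j(f)\qquad(1\le j\le J), \tag{15}$$
$$\|(f-w)_{I_j}\|_\infty\le\rho\qquad(j\in\mathcal J). \tag{16}$$
We apply (9) to all these conditions at once, with
$$z=\widetilde W(\delta)+4(u_0+q\ln\Lambda)\,t_0/\rho^2\le\widetilde W(\delta)+C\Delta .$$

The fields in (15) have variance at most $t_0$, and $e^{-z\rho^2/(4t_0)}\le\Lambda^{-q}$. They contribute at most $Cm$ to the sum in (9).

For $j\in\mathcal J$, let $k=\lceil4\theta t_{j-1}/\rho^2\rceil\le5\theta t_{j-1}/\rho^2$. By (11), $\tau(p_j)>t_{j-1}/2$, so
$$k\cdot\frac{4\varepsilon^2}{\tau(p_j)}\le\frac{40\theta}{\delta^2}=\delta .$$
Thus $k$ copies of $p_j$ form an admissible list, and $\widetilde W(\delta)\ge kq\ln(p_j/n_0)$. It follows that
$$\frac{z\rho^2}{4\theta t_{j-1}}\ge q\ln\frac{p_j}{n_0}+\frac{(1-\theta)^{1-j}}\theta\ge q\ln\frac{p_j}{n_0}+j .$$
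The field in (16) has degree at most $p_j$ and variance at most $\theta t_{j-1}$, and $S^q$ is covered by $Cp_j^q$ caps of radius $1/p_j$. So the conditions (16) contribute at most $Cn_0^q\sum_je^{-j}\le Cm$. Altogether,
$$\mathbb P\{f\text{ matches }z^{-1/2}X\}\ge\pi_0:=\exp(-\widetilde W(\delta)-C\Delta). \tag{17}$$
Note that $z$ does not depend on $f$.

*Step 3: comparison.* We claim that if $f$ and $f'$ have the same record and match the same $w$, then
$$\|\bar f-\bar f'\|_\infty\le h+5\rho. \tag{18}$$

Let $g=f-f'$. We have $\|g_{I_j}\|_\infty\le2\rho$ for every $j$. For $j\in\mathcal J$ this follows from (16), and for the other $j$ from (11) and Cauchy–Schwarz.

Fix $x$. Let $j$ be the largest index with $x\in\Omega_j(f)\cap\Omega_j(f')$, or $j=0$ if there is none. Then $|g_{\le n_j}(x)|\le2\rho$, by (15) or because $g_{\le n_0}=0$. If $j=J$, the claim follows at $x$.

Otherwise we may assume by symmetry that $x\notin\Omega_{j+1}(f)$. Then $|f_{>p_{j+1}}(x)|\le\rho$ and $x\notin\Gamma_{j+1}$. Since the records agree, (14) gives $|f'_{>p_{j+1}}(x)|\le h$. Now (18) follows from
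$$\bar g=g_{\le n_j}+g_{I_{j+1}}+f_{>p_{j+1}}-f'_{>p_{j+1}} .$$

*Step 4: the low and high degrees.* By Lemma 2.2(i), every $F\in B_K$ can be written as $F=F_0+\bar f+F_1$. Here $f$ is in the unit ball of $\mathbb H$, $\|F_1\|_\infty\le\sqrt{\tau(n_J)}\le\rho$, and $F_0\in B_K$ has degree at most $n_0$.

The possible $F_0$ lie in the ellipsoid with semi-axes $\max(\sqrt{\mu_l},\varepsilon)$, $l\le n_0$, whose dimension $D$ is at most $Cm$. By comparison of volumes, it is covered by at most $3^De^V$ balls of $L^2$-radius $\varepsilon$. Each such ball is a translate of $B_G$ with $G=\varepsilon^2\sum_{l\le n_0}d_lP_l$. Apply (10) with $v=D\varepsilon^2$ and $z=u_0v/\rho^2$. We find that the possible $F_0$ are covered by at most $e^{V+Cm}$ uniform balls of radius $2\rho$.

*Step 5: counting.* Take a subset of $B_K$ with mutual distances greater than $2\varepsilon$. Classify its elements by the ball containing $F_0$ and by the record of $f$. Two elements of one class cannot match the same $w$, since by (18) their distance would be at most $4\rho+(h+5\rho)+2\rho<2\varepsilon$. By (17), each class has at most $1/\pi_0$ elements. Hence
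$$\ln\mathcal M(2\varepsilon)\le V+\widetilde W(s_0)+\widetilde W(\delta)+C\Delta\le V+W(1+30\delta)+C\Delta .$$
Here we used superadditivity, (12), and $(1+\delta)(s_0+\delta)\le1+30\delta$. This proves (7).

For (8), apply (10) with $n=n_J$, $v=t_0$ and the parameter $4(u_0+q\ln n_J)t_0/\rho^2$. This gives a set $\mathcal F$ in the unit ball of $\mathbb H$, with $\ln|\mathcal F|\le Cm\ln n_J$, whose sums form a $2\rho$-net for all the $\bar f$.

With $z$ as in Step 2, draw $\lceil(1+\ln|\mathcal F|)/\pi_0\rceil$ independent copies of $z^{-1/2}X$. By (17) and the union bound, there is an outcome in which every $f\in\mathcal F$ matches some copy. Classify $\mathcal F$ by record and by the first copy matched.

For each class, the function $\frac12(\max\bar f+\min\bar f)$ is continuous. By (18), it lies within $(h+5\rho)/2$ of every $\bar f$ in the class. Adding the centres from Step 4, we cover $B_K$ by balls of radius
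$$\tfrac12(h+5\rho)+2\rho+2\rho+\rho<\varepsilon .$$
The logarithm of their number is at most $V+W(1+30\delta)+C\Delta+\ln\ln n_J$.

Finally, $t_J>\rho^2/2$. If $\ell\ge3$ and $T(\ell)\le\rho^2/4$, then (4) gives $n_J\le A\max(\nu,\ell)$, so $\ln\ln n_J\le Cm+\ln\ln\ell$. This proves (8). ∎

To evaluate $W$ we use the following direct consequence of (1), with an empty maximum read as zero:
$$q\max_{n\ge\nu}\Big\lfloor\frac{sT(n)}{4\varepsilon^2}\Big\rfloor\ln\frac n\nu\ \le\ W(s)\ \le\ \frac{qs}{4\varepsilon^2}\max_{\substack{n\ge\nu\\ sT(n)\ge4\varepsilon^2}}T(n)\ln\frac n\nu . \tag{19}$$
The first two corollaries concern the two kinds of decay considered in [1].

**Corollary 3.1.** *Suppose $\mu_ld_l\sim al^{-\alpha}$ with $a>0$ and $\alpha>1$. Put $\beta=\alpha-1$, $\sigma=q/(q+\beta)$ and*
$$\kappa=\frac q{4e\beta}+\frac{q+\beta}{q\cdot q!}\Big(\frac{(q-1)!\,\beta}2\Big)^{\sigma}.$$
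*As $\varepsilon\to0$, the lower and upper limits of*
$$\frac{\ln\mathcal N(\varepsilon)}{\kappa\,\big(a/(\beta\varepsilon^2)\big)^{\sigma}}$$
*are positive and differ from $1$ by at most $\delta+C(q,\delta)/\kappa$, for every $0<\delta<1$. In particular, for fixed $q$ both tend to $1$ as $\alpha\to1$ and as $\alpha\to\infty$.*

*Proof.* We have $\mu_l\sim\frac12a(q-1)!\,l^{-q-\beta}$. Replacing $\mu_l$ for large $l$ by $1\pm\zeta$ times this expression encloses $K$ between two kernels that satisfy (M) for small $\varepsilon$. Since $\zeta>0$ is arbitrary, we may assume (M).

Now $m\sim(a/(\beta\varepsilon^2))^\sigma$, and $T(n)\sim\varepsilon^2m(n/\nu)^{-\beta}$ uniformly for $n\ge\nu$. Since $\max_{y\ge1}y^{-\beta}\ln y=1/(e\beta)$, (19) gives $W(s)\sim sqm/(4e\beta)$. With $l_*^{q+\beta}=a(q-1)!/(2\varepsilon^2)$,
$$V\sim\frac{q+\beta}{(q-1)!}\int_0^{l_*}t^{q-1}\ln\frac{l_*}t\,dt=\frac{q+\beta}{q\cdot q!}\,l_*^q .$$
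Thus $V+W(1)\sim\kappa m$. Also $\ln\ln\ell=o(m)$, so (2) gives the stated bound. Positivity follows from the volume bound $\ln\mathcal N(\varepsilon)\ge V$. Finally, $\kappa\to\infty$ at both ends of the range of $\alpha$. ∎

**Corollary 3.2.** *If $l^{-1}\ln\lambda_l\to-\alpha$ with $0<\alpha<\infty$, as for the Poisson kernel, then as $\varepsilon\to0$,*
$$\ln\mathcal N(\varepsilon)\sim\frac{2^{q+1}}{(q+1)!\,\alpha^q}\Big(\ln\frac1\varepsilon\Big)^{q+1}.$$

*Proof.* Here only the volume term matters. We have $\nu\sim\frac2\alpha\ln\frac1\varepsilon$ and
$$V\sim\frac\alpha{(q-1)!}\int_0^\nu t^{q-1}(\nu-t)\,dt=\frac{\alpha\nu^{q+1}}{(q+1)!}.$$
For small $\varepsilon$, the number $\ell$ and all entries of lists admissible for $W(2)$ are at most $2\nu$. So the other terms of (2) are $O(\nu^q\ln\nu)$. ∎

At the endpoint $\alpha=1$, the term $W$ alone determines the entropy. The next corollary covers, for example, $\mu_ld_l=a\gamma\,l^{-1}(\ln l)^{-1-\gamma}$ for $l\ge2$.

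**Corollary 3.3.** *Suppose $T(n)\sim a(\ln n)^{-\gamma}$ with $a,\gamma>0$. If $\gamma\ge1$, suppose also that $\lambda_{l+2}\le\lambda_l$ for all large $l$. Then, as $\varepsilon\to0$,*
$$\ln\mathcal N(\varepsilon)\sim\ln\mathcal M(2\varepsilon)\sim
\begin{cases}q\Big(\dfrac a{4\varepsilon^2}\Big)^{1/\gamma},&0<\gamma\le1,\\[3mm]
\dfrac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}\,\dfrac{qa}{4\varepsilon^2}\Big(\dfrac2q\ln\dfrac1\varepsilon\Big)^{1-\gamma},&\gamma>1.\end{cases}$$

*Proof.* We have $\ln\nu\sim\frac2q\ln\frac1\varepsilon$, $m\asymp\varepsilon^{-2}(\ln\frac1\varepsilon)^{-\gamma}$ and $\ln\ln\ell=O(\ln\frac1\varepsilon)$. Splitting $V$ at $n=\lceil\varepsilon^{-1/q}\rceil$ gives
$$V=O\big(n^q\ln\tfrac1\varepsilon+T(n)\varepsilon^{-2}\big)=O(m).$$

Write $t=\ln n$. Uniformly for $n\ge\nu$,
$$T(n)\ln(n/\nu)=(1+o(1))\,at^{-\gamma}(t-\ln\nu).$$
The constraint in (19) reads $t\le(1+o(1))t_*$, where $t_*=(sa/(4\varepsilon^2))^{1/\gamma}$.

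For $\gamma\le1$, the function $t^{-\gamma}(t-\ln\nu)$ increases, so $W(s)\le(1+o(1))qt_*$. A list with one entry attains this bound asymptotically.

For $\gamma>1$, the maximum is at $t=\gamma\ln\nu/(\gamma-1)$, where the integer part in (19) tends to infinity. Hence
$$W(s)\sim\frac{qsa}{4\varepsilon^2}\,\frac{(\gamma-1)^{\gamma-1}}{\gamma^\gamma}(\ln\nu)^{1-\gamma}.$$

In all cases $m=o(W(s))$, and for $\gamma<1$ also $m\ln(2m)=o(W(s))$. Apply Theorems 2.1 and 3.1 and let $\delta\to0$. ∎

**Remark 3.1.** The kernel $K=P_n$, with $n$ large, shows that both logarithms in the remainders are needed.

(a) *Without (M), the error in (3) cannot be $o(m\ln m)$.* Take $\varepsilon^2=1/d_n$. Then $V=0$ and $m\asymp n^{q-1}$, and (19) gives $W(1-\delta)\ge cm\ln m$. On the other hand, (10) with $\rho=\varepsilon\sqrt{\ln n}$ and $z=4(u_0+q)d_n$ covers $B_K$ by $e^{Cm}$ uniform balls of radius $2\rho$ in $H_n$. Each of these is covered by at most $(1+4\sqrt{\ln n})^{d_n}$ balls of radius $\varepsilon$. So $\ln\mathcal N(\varepsilon)=O(m\ln\ln m)$.

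(b) *The term $\ln\ln\ell$ cannot be removed from (8).* Take $\varepsilon=0.6$. Then $\nu\le2$, $V=W(1.4)=0$ and $\ell=n$. By Lemma 2.1(a), there is a set $F$ of at least $cn^q$ points with $|K(x,y)|\le1/4$ for distinct $x,y\in F$. After normalization in $\mathcal H_K$, the function $K(x,\cdot)-K(y,\cdot)$ is at least $\sqrt{3/8}>\varepsilon$ at $x$ and less than $-\varepsilon$ at $y$. So in any cover some centre is positive at $x$ and negative at $y$. The signs of the centres therefore distinguish the points of $F$. This gives $2^{\mathcal N(\varepsilon)}\ge|F|$, and hence $\ln\mathcal N(\varepsilon)\ge\ln\ln\ell-C$.
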